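# Model Checking the Random Seeds of Probabilistic Multiparty Session Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic multiparty session types bound the probability of deadlock-freedom and liveness against a scheduler that sees all past coin tosses. We ask what remains when the tosses are fixed first. A *seed* provides an independent stream of outcomes for each *coin*, that is, each pair of a participant and one of its output distributions. A seed is good if the property holds under every fair schedule and every data-dependent choice. The probability of a good seed for a typing context is a lower bound for the sessions it types.

Our main result is that, for rational biases and any number of coins, the probability of a deadlock-free seed can be computed to any additive precision. This takes elementary time for each fixed number of coins and is TOWER-complete in general. With two coins, it is undecidable whether this probability is zero. The probability of a live seed cannot even be approximated, already for almost-surely live contexts with two coins. For each fixed context with rational biases it is nevertheless the limit of a computable nondecreasing sequence. The positive results rest on multiparameter martingale inequalities.

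## 1 Introduction

**Probabilistic multiparty session types.** Junge, Lee, Paulus, Yoshida and Parker [1] add coin flips to bottom-up multiparty session types [2]. Their typing contexts induce finite Markov decision processes (MDPs). Minimising over fair schedulers gives lower bounds on the probability that a typed session is deadlock-free or live. The scheduler resolves races and data-dependent choices. It knows the whole past, but no future toss.

**Seeds.** Randomness may be drawn in advance, recorded for replay, or reused in many executions with different inputs. One then wants a fixed supply of randomness to work for *all* executions. This exchanges the quantifiers of [1]:

> What is the probability that a random seed makes a typing context deadlock-free, or live, in the ordinary non-probabilistic sense? Can it be computed?

Equivalently, the scheduler is clairvoyant. This is difficult to analyse because participants consume their randomness at different speeds, which the scheduler controls.

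### Overview

**Step (1): From sessions to contexts.** We show that a seed that is good for a context is good for every session it types.

**Step (2): From contexts to automata.** A context with $d$ coins is a nondeterministic automaton reading $d$ random streams. Its runs are directed paths in $\mathbb N^d$, so we face a dependent percolation problem. A four-party protocol already gives Winkler's compatibility problem (Example 3.3).

**Step (3): Bounding the search.** The probability of a deadlock within $L$ steps is easy to compute. The difficulty is knowing when to stop increasing $L$. We prove that, for all but an $\varepsilon$-fraction of seeds, a deadlock is either unreachable or reachable within an explicit number of steps. This number is a tower of exponentials, and its height must grow with $d$.

**Contributions and Outline.** §2 recalls the framework of [1]. §3 defines the seeded probabilities and proves that they transfer to sessions (Theorem 3.2). §4 translates between contexts and automata. §5 contains the main results, for rational biases: the short-witness bound (Theorem 5.1), the approximation algorithm (Theorem 5.2), its lower bounds (Theorem 5.3), and the analysis of liveness (Theorems 5.4 and 5.6). §6 discusses related work. Proofs are in the appendices.

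## 2 Probabilistic Multiparty Sessions and Types

This section summarises [1, §§2–4].

**Types** are closed, guarded terms of the grammar

$$\mathsf T ::= \mathsf{end}\ \mid\ \textstyle\sum_{i\in I}\bigoplus_{j\in J_i}p_{ij}{:}\,\mathsf q_j!\ell_j\langle B_j\rangle.\mathsf T_{ij}\ \mid\ \&_{i\in I}\,\mathsf q_i?\ell_i(B_i).\mathsf T_i\ \mid\ \mu\mathbf t.\mathsf T\ \mid\ \mathbf t .$$

Within a selection $\oplus$ or a branching $\&$, the participant–label pairs are distinct. The probabilities of a selection are positive and sum to 1. In algorithmic statements they are rational and count towards the input size. We often omit sorts. A type is *sum-free* if every $\sum$ has one summand.

**Typing contexts** $\Delta$ map participants to types, read up to unfolding. There are three kinds of step.

- A *nondeterministic step* of $\mathsf p$ picks a summand of a proper sum.
- A *probabilistic step* of $\mathsf p$ commits to one branch of a selection with at least two branches.
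- A *communication* $(\mathsf p,\mathsf q)\ell$ synchronises a committed output with a matching input.

The first two kinds are *internal*. A context is *safe* if, in every reachable context, a committed output of $\mathsf p$ to $\mathsf q$ can be received whenever $\mathsf q$ listens to $\mathsf p$. It is *deadlocked* if it has no step and some entry is not $\mathsf{end}$.

**Paths** are sequences of labelled steps. A path is *complete* if it is infinite or cannot be extended. A complete path is *fair* if every participant with an enabled internal step eventually takes one, and every communication enabled infinitely often is taken infinitely often. It is *live* if every pending committed output or branching is eventually consumed. The bounds of [1] are the minima $\mathbb P^{\min}_{\mathsf{df}}(\Delta)$ and $\mathbb P^{\min}_{\mathsf{live}}(\Delta)$ over almost-surely fair schedulers.

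**Sessions** $M$ are parallel compositions of processes built from inputs, outputs, conditionals, flips and guarded recursion. Conditionals and flips are the internal steps. Deadlock and liveness are as above, and communication fairness is imposed per sender–receiver pair. The judgement $\vdash M:\Delta$ requires $\Delta$ to be safe, and typed sessions never reach an error. We use the following result of [1, Appendix C].

**Fact 2.1 (Process inversion).** *If $\vdash P:\mathsf T$, the internal steps of $P$ form a finite tree, and the following hold.*

1. *If $\mathsf T$ is a sum, it has a summand such that every leaf outputs one of its branches, with well-typed payload and continuation. The leaves for a branch have that branch's probability as their total weight.*
2. *If $\mathsf T$ is a branching, every leaf is an input offering all its branches, with well-typed continuations.*
3. *If $\mathsf T=\mathsf{end}$, every leaf is $\mathbf 0$.*

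In case 2 the leaves listen to the same senders as $\mathsf T$, because subtyping and merging preserve the set of senders.

## 3 Seeded Properties of Probabilistic Multiparty Sessions

A *coin* of $\Delta$ is a pair $c=(\mathsf p,D)$, where $D$ is the distribution on outputs $\mathsf q!\ell$ of a selection in $\Delta(\mathsf p)$ with at least two branches. A *seed* $\omega$ assigns an infinite stream $\omega_c$ of outputs to each coin. Under $\Pr$ all letters are independent, and those of $\omega_{(\mathsf p,D)}$ have law $D$.

A context path *follows* $\omega$ if, for each coin $(\mathsf p,D)$, the successive outcomes of $\mathsf p$'s probabilistic steps with distribution $D$ form a prefix of $\omega_{(\mathsf p,D)}$.

For a typed session, consider the process of $\mathsf p$ at the start or just after a communication. Suppose its leaves are outputs with a non-trivial distribution $D$. On reaching a leaf, $\mathsf p$ consumes the next letter of $\omega_{(\mathsf p,D)}$. A session path *follows* $\omega$ if this letter is always the output at the leaf. Flips that do not affect the next output are left to the adversary.

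**Definition 3.1 (Seeded properties).** A seed is *deadlock-free* for a context or typed session $X$ if no path following it reaches a deadlock. It is *live* if every fair complete path following it is live. We write $\mathbb S_{\mathsf{df}}(X)$ and $\mathbb S_{\mathsf{live}}(X)$ for the probabilities of these sets of seeds.

The second set is co-analytic, so we use the completed measure.

**Theorem 3.2 (Transfer).** (Proof in Appendix A.) *Let $\vdash M:\Delta$ and $\varphi\in\{\mathsf{df},\mathsf{live}\}$. Every seed that has property $\varphi$ for $\Delta$ has it for $M$. Hence $\mathbb S_\varphi(\Delta)\le\mathbb S_\varphi(M)$. Moreover $\mathbb S_\varphi(\Delta)\le\mathbb P^{\min}_\varphi(\Delta)$.*

**Example 3.3 (Polling service).** Two replicas repeatedly vote yes with probability $\rho\in(0,1)$. A coordinator listens to both. On hearing yes, it polls the other replica, and a second yes releases a client.

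$$\begin{aligned}
\mathsf p,\mathsf q&:\ \mu\mathbf t.\oplus\{\rho{:}\,\mathsf r!\mathit{yes}.\mathbf t,\ (1-\rho){:}\,\mathsf r!\mathit{no}.\mathbf t\}\qquad\qquad \mathsf z:\ \&\,\mathsf r?\mathit{go}.\mathsf{end}\\
\mathsf r&:\ \mu\mathbf t.\&\{\mathsf p?\mathit{no}.\mathbf t,\ \mathsf q?\mathit{no}.\mathbf t,\ \mathsf p?\mathit{yes}.\&\{\mathsf q?\mathit{no}.\mathbf t,\mathsf q?\mathit{yes}.\mathsf G\},\ \mathsf q?\mathit{yes}.\&\{\mathsf p?\mathit{no}.\mathbf t,\mathsf p?\mathit{yes}.\mathsf G\}\}
\end{aligned}$$

Here $\mathsf G$ sends $\mathit{go}$ to $\mathsf z$ and then accepts all votes forever. Fair paths that reach $\mathsf G$ are live.

We have $\mathbb P^{\min}_{\mathsf{live}}=1$ for every $\rho$. Whenever $\mathsf r$ is at its initial branching, each replica holds at most one drawn but undelivered vote. With probability $\rho^4$, the next two undrawn votes of both are yes. Getting past either pair needs two no votes from the other replica, which has at most one before its own pair. So $\mathsf G$ is forced.

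Given a seed, the scheduler avoids $\mathsf G$ by consuming either a single no, or a yes together with a no from the other stream. It can do so forever exactly when the streams are *compatible* in Winkler's sense [6, §1.2]. Almost surely both streams contain infinitely many yes votes. Such a path then consumes both streams entirely, so it is fair, and it starves $\mathsf z$. Thus

$$\mathbb S_{\mathsf{live}}=1-\Pr[\text{the two streams are compatible}].$$

This equals 1 for $\rho>1/2$, by the law of large numbers. Gács proved that compatibility has positive probability for sufficiently small $\rho$ [6, Theorem 1.2], and then $\mathbb S_{\mathsf{live}}<1$. So even the qualitative seeded property depends on the bias.

## 4 Translating between Typing Contexts and Stream Automata

**Definition 4.1.** Fix $d$ independent streams, each i.i.d. over a finite alphabet. A *stream automaton* is a finite directed graph with an initial state and a set of target states. Each edge is silent or reads one letter of one stream. A path *follows* $\omega$ if the letters it reads from each stream $c$ form a prefix of $\omega_c$. Let $\tau(\omega)\in\mathbb N\cup\{\infty\}$ be the least length of a path from the initial state to a target that follows $\omega$.

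**From contexts to automata.** Take the contexts reachable from $\Delta$ as states, their steps as edges, and the deadlocked contexts as targets. A probabilistic step reads its outcome from its coin, and other steps are silent. There are at most exponentially many states [1, §6.1], and

$$\mathbb S_{\mathsf{df}}(\Delta)=\Pr[\tau=\infty].$$

**From automata to contexts.** A *program* is a stream automaton whose alphabets have at least two letters and whose states are of the following kinds:

- *read states*, with one edge for each letter of a single stream;
- *choice states*, with two silent edges;
- *win* and *lose*, with no edges.

**Proposition 4.2.** (Proof in Appendix B.) *A program with $d$ streams translates, in exponential time, into a safe sum-free context with $d$ coins and $d+4$ participants, such that for every seed $\omega$:*

1. *$\omega$ is not deadlock-free iff some path to win follows $\omega$;*
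2. *if the program has no win state, $\omega$ is not live iff some infinite path of the program follows $\omega$.*

The lower bounds below therefore need only races, and no data-dependent choice.

## 5 Model-Checking Seeds

Let $\mathrm{tow}_0(n)=n$ and $\mathrm{tow}_{h+1}(n)=2^{\mathrm{tow}_h(n)}$. TOWER is the class of problems solvable in time $\mathrm{tow}_{e(n)}(1)$ for some elementary function $e$. Hardness is under elementary reductions [19].

### 5.1 Deadlock-Freedom

**Theorem 5.1 (Short witnesses).** (Proof in Appendix C.2.) *There is an absolute constant $\kappa$ with the following property. Consider a stream automaton with $N$ states and $d$ streams, in which every letter has probability at least $\lambda>0$. For every $\varepsilon\in(0,1)$,*

$$\Pr[L<\tau<\infty]\le\varepsilon,\qquad\text{where } L=\mathrm{tow}_{\kappa2^d}\big(N+d+\lceil1/\lambda\rceil+\lceil1/\varepsilon\rceil\big).$$

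The idea is as follows. A *position* in $\mathbb N^d$ records how many letters have been read from each stream. Suppose there is no short witness. Then the early positions from which the target is still conceivable lie, with high probability, on boundedly many hyperplanes. On such a hyperplane one stream stands still. Its future is typical, so induction bounds the words needed from the other streams. This confines the useful positions to boundedly many sets of codimension two. After $d$ rounds only boundedly many points remain, which is too few to carry a long shortest path.

**Theorem 5.2 (Approximation).** *Given a context $\Delta$ with rational probabilities and $d$ coins, and a rational $\varepsilon\in(0,1)$, one can compute a rational $a$ with $a\le\mathbb S_{\mathsf{df}}(\Delta)\le a+\varepsilon$ in time $\mathrm{tow}_{O(2^d)}(|\Delta|+\lceil1/\varepsilon\rceil)$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. Build the automaton of $\Delta$ and take $L$ from Theorem 5.1. The event $\tau\le L$ depends only on the first $L$ letters of each stream, so its probability is computed by enumeration. Return $a=1-\Pr[\tau\le L]-\varepsilon$. ∎

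The proof uses only the automaton. It therefore applies to any other fixed allocation of selections to independent streams, including streams shared between participants.

**Theorem 5.3 (Lower bounds).** (Proof in Appendix C.3.) *The following hold for safe sum-free contexts with rational probabilities.*

1. *For each $d\ge1$ there is a context with $d$ coins and size $2^{O(d^2)}$ in which almost every seed admits a deadlock. Yet with probability at least $7/8$, every path to a deadlock has at least $\mathrm{tow}_{d-1}(4)$ steps.*
2. *With the number of coins unrestricted, distinguishing $\mathbb S_{\mathsf{df}}=0$ from $\mathbb S_{\mathsf{df}}\ge3/4$ is TOWER-hard.*
3. *With two coins and six participants, it is undecidable whether $\mathbb S_{\mathsf{df}}=0$.*

Theorem 5.2 solves the gap problem of part 2 in TOWER. In this sense approximation is TOWER-complete.

### 5.2 Liveness

The algorithm of [1] reduces liveness to reachability. For seeds, liveness is strictly harder.

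**Theorem 5.4 (Inapproximability).** (Proof in Appendix C.3.) *No algorithm distinguishes $\mathbb S_{\mathsf{live}}=0$ from $\mathbb S_{\mathsf{live}}=1$. This holds even for safe sum-free contexts with rational probabilities, two coins, six participants and $\mathbb P^{\min}_{\mathsf{live}}=1$.*

Liveness does still reduce to a limit of reachability questions.

**Definition 5.5 (Traps).** A *trap* is a nonempty strongly connected set $C$ of edges of the automaton of $\Delta$ such that:

- every action enabled at a state of $C$ labels an edge of $C$, where an action is a communication, a nondeterministic step of a given participant, or a probabilistic step of a given participant;
- some participant that has not ended in $C$ takes part in no communication of $C$.

Fix a state $s_C$ of $C$. A *tour* is a closed path at $s_C$ that uses exactly the edges of $C$. Let $V_C$ be the event that, for every $m$, some concatenation of $m$ tours follows $\omega$. The trap is *viable* if $\Pr(V_C)>0$.

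Unlike an end component, a trap need not contain every outcome of a probabilistic step. Let $A_{C,m}$ be the event that some path from $\Delta$ follows $\omega$ and ends with $m$ tours of $C$.

**Theorem 5.6 (Trap characterisation).** (Proof in Appendix C.4.) *For every context $\Delta$,*

$$\mathbb S_{\mathsf{live}}(\Delta)=1-\inf_m\Pr\Big[\{\tau<\infty\}\cup\bigcup_{C\text{ viable}}A_{C,m}\Big].$$

**Corollary 5.7.** *For each fixed context with rational probabilities, $\mathbb S_{\mathsf{live}}$ is the limit of a computable nondecreasing sequence of rationals.*

*Proof.* The events in Theorem 5.6 decrease with $m$. Each is a reachability event of a stream automaton that guesses $C$ and counts tours. Approximate the probability of its complement from below within $1/m$, as in Theorem 5.2, and take running maxima. ∎

This procedure needs the finite list of viable traps as advice, and we do not claim a version that is uniform in $\Delta$. Using all traps instead gives sound lower bounds from $\Delta$ alone.

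## 6 Related Work and Conclusion

**Probabilistic session types.** The calculus, its types and the MDP bounds are due to Junge et al. [1]. Other multiparty systems use probability intervals [3, 4]. To our knowledge, the probability of a good seed has not been studied for session types.

**Clairvoyant scheduling.** The clairvoyant demon goes back to Coppersmith, Tetali and Winkler [5]; see Grimmett [8] for a survey. Gács [6, 7] proves positive survival probability in particular models. We know of no earlier algorithm for clairvoyant reachability probabilities in general multi-stream automata. Pla et al. [9] study MDPs with a fixed finite look-ahead and reward objectives, and prove NP-hardness from depth two. At the opposite extreme, the optimal reachability probability of a *blind* scheduler cannot be approximated [11].

**Automata on random words.** With one coin, the bad seeds form an $\omega$-regular language, whose probability is a computable rational [10]. Two coins is therefore the least possible number in our undecidability results. Those proofs adapt the classical reduction from Post's problem to universality of multi-tape automata [12]. Two-tape Büchi automata can accept non-Borel sets [13], which is why Theorem 5.6 needs a measure-theoretic argument. Theorem 5.1 plays the role that decisiveness plays for infinite Markov chains [20].

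**Maximal inequalities.** Lemma C.1 is Cairoli's inequality [14]. Lemma C.2 is a martingale form of Solyanik's estimate [16], proved by iteration as in Hagelstein and Parissis [17]. Lemma C.5 follows from the strong density theorem [14, 15]. The random deletion in Lemma C.4 is in the spirit of Valiant and Vazirani [18].

**Conclusion.** For rational biases, the probability of a deadlock-free seed can be approximated, at a necessarily non-elementary cost, while that of a live seed cannot. Two questions remain open. The tower height in Theorem 5.1 lies between linear and exponential in $d$. We also do not know whether $\mathbb S_{\mathsf{live}}(\Delta)$ is a computable real for each fixed $\Delta$.

## A Appendix for Section 3

**Proof of Theorem 3.2.** Let $\xi$ be a path of $M$ following $\omega$. We build a path $\xi'$ of $\Delta$ following $\omega$. The invariant is that each participant's process descends by internal steps from a process typed by the entry it had after its last communication, or initially.

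- When $\mathsf p$ reaches an output leaf, $\xi'$ moves to the summand given by Fact 2.1 and then to the branch of that leaf, wherever these steps exist. Both paths consume the same letter.
- Other internal steps of $\xi$ are skipped.
- When $\xi$ performs $(\mathsf p,\mathsf q)\ell$, the entry of $\mathsf p$ is that committed output, and the entry of $\mathsf q$ listens to $\mathsf p$. By safety, $\xi'$ can perform the same communication. Fact 2.1 and substitution restore the invariant.

Fact 2.1 also gives a converse:

$(*)$ If the context enables $(\mathsf p,\mathsf q)\ell$ and the process of $\mathsf q$ is at a leaf, then the session enables it.

Suppose $\xi$ ends in a deadlock. All processes are at leaves, so the final context has no internal step. By $(*)$ it has no communication. A process other than $\mathbf 0$ has an entry other than $\mathsf{end}$. So $\xi'$ ends in a deadlock. This also covers finite complete non-live paths, which are exactly the deadlocking ones.

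Suppose $\xi$ is infinite, fair and not live. Internal trees are finite, so $\xi$ and $\xi'$ have infinitely many communications. By fairness every internal phase of $\xi$ reaches a leaf, so $\xi'$ is fair for internal steps.

Assume $(\mathsf p,\mathsf q)\ell$ is enabled infinitely often in $\xi'$ but taken finitely often. Then $\mathsf p$ eventually stays at this output. Whenever the entry of $\mathsf q$ accepts it, the process of $\mathsf q$ reaches a leaf before that entry changes. By $(*)$ the communication is enabled infinitely often in $\xi$, contradicting fairness. So $\xi'$ is fair. A prefix that is never consumed in $\xi$ is never consumed in $\xi'$, so $\xi'$ is not live.

For the last inequality, run a fair scheduler of $\Delta$ on a random seed. Each probabilistic step reads a fresh letter, selected on the basis of letters already read. The path therefore has the usual law, and it follows the seed. If the seed is good, the path almost surely has property $\varphi$. ∎

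## B Appendix for Section 4

**Proof of Proposition 4.2.** Use the following participants, with all payloads of sort $\mathtt{int}$:

- a source $\mathsf p_c:\mu\mathbf t.\bigoplus_\ell\Pr(\ell){:}\,\mathsf r!\ell.\mathbf t$ for each stream $c$;
- two racers $\mathsf a,\mathsf b:\mu\mathbf t.\oplus\mathsf r!\mathit{go}.\mathbf t$;
- a client $\mathsf z:\mu\mathbf t.\&\,\mathsf r?\mathit{ok}.\mathbf t$;
- a referee $\mathsf r$, whose type $[s_0]$ at the initial state $s_0$ is given by the equations below.

$$\begin{aligned}
[s]&=\&_\ell\,\mathsf p_c?\ell.[s_\ell]&&\text{if $s$ reads stream $c$, with successors }s_\ell,\\
[s]&=\&\{\mathsf a?\mathit{go}.\&\mathsf b?\mathit{go}.[s'],\ \mathsf b?\mathit{go}.\&\mathsf a?\mathit{go}.[s'']\}&&\text{if $s$ chooses between $s'$ and }s'',\\
[\mathit{win}]&=\mathsf{end}.
\end{aligned}$$

The type $[\mathit{lose}]$ loops forever. Each iteration sends $\mathit{ok}$ to $\mathsf z$ and receives one message from each racer and each source in turn. Unfolding these equations into a $\mu$-term takes exponential time. The context is safe, because a branching that listens to a sender accepts all its labels.

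Before it reaches *lose*, the referee traces exactly the program paths that follow the seed. While the referee has not ended, some step is enabled. Once it ends, the sources commit and the context deadlocks. This proves (1).

For (2), every complete path has infinitely many communications, all involving the referee. If it reaches *lose*, everyone is served in every iteration, so it is live. Otherwise it yields an infinite program path.

Conversely, realise an infinite program path with the sources committing as early as possible. Every enabled communication is then taken within the next two communications, so the path is fair. It never serves $\mathsf z$. ∎

## C Appendix for Section 5

### C.1 Lemmas on product measures

Let $d\ge1$. For $x\in\mathbb N^d$, let $\mathcal F_x$ be generated by the first $x_c$ letters of each stream $c$. Let $\sigma^x\omega$ be the seed with those letters removed. For an integer $w$, the position $x+w$ adds $w$ to every coordinate.

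The operator $E^c_i$ averages over the letters of stream $c$ after the first $i$. These operators commute, and $E_x=\prod_cE^c_{x_c}$ is conditional expectation given $\mathcal F_x$. Put $g^*=\sup_xE_x|g|$.

A *hyperplane of direction $c$* is a set $\{z\in\mathbb N^d:z_c=i\}$. For $I\subseteq[d]=\{1,\dots,d\}$, the *flat* $\Phi(I,x)$ is $\{z:z_c=x_c\text{ for all }c\in I\}$.

**Lemma C.1 (Cairoli).** $\|g^*\|_2\le2^d\|g\|_2$.

*Proof.* We have $g^*\le M^1\cdots M^d|g|$, where $M^c=\sup_iE^c_i$. Apply Doob's $L^2$ inequality $d$ times. ∎

**Lemma C.2 (Solyanik).** *For every event $W$ and $\delta>0$,*

$$\Pr\big[W\cap\{\exists x:E_x1_W\le\delta\}\big]\le d\,\delta^{1/d}.$$

*Proof.* Put $\theta=\delta^{1/d}$, $W_0=W$ and $W_c=W_{c-1}\cap\{\forall i:E^c_i1_{W_{c-1}}>\theta\}$. Stopping at the first $i$ where this condition fails gives $\Pr(W_{c-1}\setminus W_c)\le\theta$. Also $E^c_i1_{W_{c-1}}\ge\theta1_{W_c}$ for all $i$. Hence $E_x1_W\ge\theta^{d-1}E^d_{x_d}1_{W_{d-1}}$, which exceeds $\delta$ on $W_d$. ∎

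**Lemma C.3 (Covering).** *Let $W$ be an event, $w\ge1$ and $\beta\in(0,1)$. Call $x$ exposed at $\omega$ if the $\mathcal F_x$-cylinder of $\omega$ contains an $\mathcal F_{x+w}$-cylinder disjoint from $W$. Put*

$$t=\frac{\lambda^{dw}}{dw}\Big(\frac\beta{2d}\Big)^d,\qquad K(w,\beta)=\Big\lceil\frac{2d4^dw}{\beta t^2}\Big\rceil .$$

*For all $\omega\in W$ outside a set of probability at most $\beta$, the exposed positions are covered by $K(w,\beta)$ hyperplanes.*

*Proof.* Let $f=1_W$ and $g_{c,i}=E^c_{i+1}f-E^c_if$. By orthogonality, $\sum_i\|g_{c,i}\|_2^2\le1$ for each $c$. Call $(c,i)$ *heavy* at $\omega$ if $g_{c,i}^*(\omega)\ge t$. By Lemma C.1, the expected number of heavy pairs is at most $d4^d/t^2$. So, outside probability $\beta/2$, there are at most $2d4^d/(\beta t^2)$ of them.

Put $\delta=(\beta/2d)^d$. By Lemma C.2, outside a further probability $\beta/2$, every $\omega\in W$ has $E_xf(\omega)>\delta$ for all $x$.

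Take such an $\omega$ and an exposed $x$. Given $\mathcal F_x$, with probability at least $\lambda^{dw}$ we have $E_{x+w}f=0$. Therefore

$$E_x|E_{x+w}f-E_xf|(\omega)\ge\lambda^{dw}\delta=dwt.$$

Walk from $x$ to $x+w$ in $dw$ unit steps. A step from $z$ to $z'$ in direction $c$ contributes $E_{z'}f-E_zf=E_{z'}g_{c,z_c}$, and $E_x|E_{z'}g_{c,z_c}|\le g^*_{c,z_c}$. So some pair $(c,i)$ with $x_c\le i<x_c+w$ is heavy. Hence $w$ hyperplanes per heavy pair cover all exposed positions. ∎

The bound $K$ increases with $d$, so it also serves when there are fewer streams.

Call a flat *$B$-isolated* in $Y\subseteq\mathbb N^d$ if removing some set of at most $B$ hyperplanes from $Y$ leaves a nonempty subset of the flat.

**Lemma C.4 (Isolated flats have typical futures).** *Let $Y(\omega)\subseteq\mathbb N^d$ satisfy $\{x\in Y\}\in\mathcal F_{x+w}$ for all $x$. Let $Z$ be an event that depends only on the streams in $I$, with $\Pr(Z)\le\eta$. Then*

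$$\Pr\big[\exists x:\ \Phi(I,x)\text{ is $B$-isolated in }Y(\omega)\text{ and }\sigma^x\omega\in Z\big]\le2^{B+d}\,d\,(\eta\lambda^{-dw})^{1/d}.$$

*Proof.* For a set $H$ of hyperplanes, let $Y_H$ be $Y$ with these hyperplanes removed. Let $W_H$ be the event that $Y_H\ne\emptyset$ and $\sigma^z\omega\in Z$ for all $z\in Y_H$.

Take $\omega\in W_H$ and $z\in Y_H(\omega)$. Then $z\in Y_H$ throughout the $\mathcal F_{z+w}$-cylinder of $\omega$. Hence

$$E_{z+w}1_{W_H}(\omega)\le E_{z+w}(1_Z\circ\sigma^z)(\omega)\le\eta\lambda^{-dw}.$$

Lemma C.2 gives $\Pr(W_H)\le d(\eta\lambda^{-dw})^{1/d}$ for every $H$.

Now put each hyperplane in $H$ independently with probability $1/2$. Fix $\omega$ in the event of the statement, together with its isolating hyperplanes and a point $z$ that survives their removal. With probability at least $2^{-B-d}$, the set $H$ contains all the isolating hyperplanes and none of the $d$ hyperplanes through $z$. Then $\emptyset\ne Y_H\subseteq\Phi(I,x)$. Since $Z$ depends only on the streams in $I$, we get $\omega\in W_H$. Fubini's theorem finishes the proof. ∎

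### C.2 Proof of Theorem 5.1

Fix $N$ and $\lambda$. By induction on $d$, we define $L_d(\varepsilon)$ such that $\Pr[L_d(\varepsilon)<\tau<\infty]\le\varepsilon$ for every automaton with $N$ states and $d$ streams. Take $L_0=N$, and let $d\ge1$.

For $I\subsetneq[d]$ and a state $s$, let $\tau_{I,s}$ be the value of $\tau$ when $s$ is initial and all edges reading streams outside $I$ are made silent. This automaton has $N$ states and $|I|$ streams.

**Parameters.** Put $\beta=\varepsilon/(2^d(1+2^{2^d}))$, $w_0=N$ and $K_0=K(w_0,\beta)$. For $r=1,\dots,d-1$, define in this order

$$\begin{aligned}
B_r&=2^dK_{r-1}, & \eta_r&=\lambda^{dw_{r-1}}\big(\beta/(d\,2^{B_r+d})\big)^d,\\
w_r&=\max\{w_{r-1},L_r(\eta_r/N)\}, & K_r&=\max\{B_r,K(w_r,\beta)\}.
\end{aligned}$$

Finally let $m=N2^{2^d}K_0\cdots K_{d-1}$ and $L_d(\varepsilon)=k=m+w_{d-1}$. Write $W=\{\tau>k\}$.

A pair $(s,x)$ is *early* if some path of length at most $m$ follows $\omega$ from the initial state to $s$ and ends at position $x$. For $I\subsetneq[d]$ define

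$$R_I(\omega)=\{x:\ \text{for some } s,\ (s,x)\text{ is early and }\tau_{I,s}(\sigma^x\omega)\le w_{|I|}\}.$$

Then $\{x\in R_I\}\in\mathcal F_{x+w_{|I|}}$.

**Two likely properties.** For all $\omega\in W$ outside a set of probability at most $\varepsilon$, the following hold.

**(a)** Each $R_I$ is covered by $K_{|I|}$ hyperplanes with directions outside $I$.

**(b)** Let $1\le|I|=r<d$, and let $Y$ be the intersection of a nonempty family of sets $R_{I'}$ with $|I'|<r$. If $\Phi(I,x)$ is $B_r$-isolated in $Y$, then for every $s$ the value $\tau_{I,s}(\sigma^x\omega)$ is either infinite or at most $w_r$.

For (a), fix the streams in $I$ and work with the section of $W$ on the other streams. Let $x\in R_I$. Its witnessing path reads at most $w_{|I|}$ letters from each other stream. Writing those letters after position $x$ forces $\tau\le m+w_{|I|}\le k$. So the projection of $x$ to the other streams is exposed. By Lemma C.3 and Fubini's theorem, the failure probability for this $I$ is at most $\beta$.

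For (b), let $Z=\{\exists s:w_r<\tau_{I,s}<\infty\}$. By induction $\Pr(Z)\le\eta_r$. Lemma C.4 with window $w_{r-1}$ bounds the failure probability by $\beta$, for each $I$ and each family.

There are at most $2^d(1+2^{2^d})$ cases altogether, which gives the total $\varepsilon$.

It remains to show that no seed satisfies (a), (b) and $k<\tau<\infty$. Suppose that $\omega$ does. A shortest path to the target repeats no state–position pair. Its first $m+1$ pairs are early, so they involve more than $2^{2^d}K_0\cdots K_{d-1}$ positions. We prove the opposite bound.

Let $(s,x)$ be one of these pairs. The rest of the path shows that $\tau_{I,s}(\sigma^x\omega)<\infty$ for all $I$. In particular $x\in R_\emptyset$. For $1\le r\le d$ put

$$Y_r=\bigcap\{R_I:\ |I|<r,\ x\in R_I\}.$$

Then $x\in Y_d\subseteq\dots\subseteq Y_1=R_\emptyset$. Call a set $Y$ *thin on* $\Phi(I,x)$ if $Y\cap\Phi(I,x)$ is covered by $K_{|I|}$ hyperplanes with directions outside $I$.

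**Claim.** *For every $I\subsetneq[d]$, the set $Y_{|I|+1}$ is thin on $\Phi(I,x)$.*

We use induction on $r=|I|$. The case $r=0$ is (a). Let $r\ge1$, and suppose $Y_{r+1}$ is not thin on $\Phi(I,x)$.

For each $I'\subsetneq I$, the set $Y_r\subseteq Y_{|I'|+1}$ is thin on $\Phi(I',x)$. Collect the hyperplanes of these covers, and discard those of the form $\{z_c=x_c\}$ with $c\in I$. The resulting set $H$ has at most $2^dK_{r-1}=B_r$ members.

*Removing $H$ from $Y_r$ leaves only points of $\Phi(I,x)$.* Let $z\in Y_r$ and $I'=\{c\in I:z_c=x_c\}$. If $I'\ne I$, then $z$ lies on a hyperplane of the cover for $I'$, with some direction $c\notin I'$. Either $c\notin I$ or $z_c\ne x_c$, so this hyperplane belongs to $H$.

*Removing $H$ leaves some point.* Members of $H$ with direction in $I$ miss $\Phi(I,x)$. The others number at most $B_r\le K_r$. As $Y_{r+1}$ is not thin, they do not cover $Y_{r+1}\cap\Phi(I,x)$, which is a subset of $Y_r$.

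Thus $\Phi(I,x)$ is $B_r$-isolated in $Y_r$. By (b), the finite value $\tau_{I,s}(\sigma^x\omega)$ is at most $w_r$, so $x\in R_I$. Hence $Y_{r+1}\subseteq R_I$, and $Y_{r+1}$ is thin by (a). This contradiction proves the claim.

**Counting.** By the claim, $Y_d$ is thin on every flat $\Phi(I,x)$ with $I\subsetneq[d]$. As $x$ varies, $Y_d$ takes at most $2^{2^d}$ values. Fix one value $Y$, and fix a cover for each flat on which $Y$ is thin.

Starting from $\mathbb N^d$, repeatedly intersect the current flat with a hyperplane of its cover that contains $x$. At codimension $r$ there are at most $K_r$ choices, and after $d$ steps the flat is $\{x\}$. So at most $K_0\cdots K_{d-1}$ positions $x$ have $Y_d=Y$. This is the required contradiction.

**Size of the bound.** Put $n=N+d+\lceil1/\lambda\rceil+\lceil1/\varepsilon\rceil$. Round $r$ of the parameter definition uses one call to $L_r$ and a bounded number of exponentiations. So $L_d(\varepsilon)\le\mathrm{tow}_{h_d}(n)$, where $h_0=0$ and $h_d\le\sum_{r<d}h_r+O(d)$. Hence $h_d=O(2^d)$. ∎

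### C.3 Proofs of Theorems 5.3 and 5.4

We describe programs and apply Proposition 4.2. All streams are uniform.

**The clock.** Take $h$ streams over four letters. The program runs phases $h,h-1,\dots,1$. A *tick* of phase $j$ reads one letter from each of the streams $j,\dots,h$, and loses unless these letters are equal. In a phase $j>1$, the program chooses before each tick whether to move on to the next phase. Phase 1 has exactly four ticks, after which the program wins.

Let $n_j$ be the number of letters read from stream $j$. A winning path amounts to numbers $4=n_1\le\dots\le n_h$ such that the length-$n_j$ prefix of stream $j$ is a suffix of the length-$n_{j+1}$ prefix of stream $j+1$. Such numbers exist almost surely, because every word occurs in every stream. The path has $n_h$ ticks.

Let $t_j=\mathrm{tow}_{j-1}(4)$. The first $t_j$ letters of stream $j$ occur as a factor of the first $t_{j+1}$ letters of stream $j+1$ with probability at most $t_{j+1}4^{-t_j}=2^{-t_j}$. These bounds sum to less than $1/8$. If none of these events occurs, then $n_j\ge t_j$ for all $j$, by induction.

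The program has $O(h^2)$ states and out-degree at most four, so its context has size $2^{O(h^2)}$. This proves **Theorem 5.3(1)**.

**Rounds.** An instance of Post's correspondence problem consists of morphisms $f_1,f_2:\Gamma^*\to\{0,1\}^*$. A solution is a nonempty word $u$ with $f_1(u)=f_2(u)$. Take two streams, over $\Gamma\cup\{\#\}$ and $\{0,1,\#\}$.

A *round* chooses $i\in\{1,2\}$, then reads a block $u\#$ from the first stream and a block $v\#$ from the second. It compares $f_i(u)$ with $v$ letter by letter, and finishes reading both blocks after a mismatch. It loses exactly when $u$ is nonempty and $f_i(u)=v$. This needs only finite control.

Blocks are almost surely finite, and both choices consume the same blocks. A round can be passed unless $u$ is a solution and $v$ is its image.

For **Theorem 5.3(3)**, play one round and then win. Then $\mathbb S_{\mathsf{df}}>0$ iff the instance has a solution, which is undecidable.

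For **Theorem 5.3(2)**, add one round, on two extra streams, to every tick of the clock. If there is no solution, then $\mathbb S_{\mathsf{df}}=0$. If $u$ is a solution with image $v$, the successive pairs of blocks are independently impassable with probability at least

$$q=(|\Gamma|+1)^{-|u|-1}\,3^{-|v|-1}.$$

If $t_h\ge3/q$, the probability that the program can win is at most $1/8+(1-q)^{t_h}\le1/8+e^{-3}<1/4$.

Now take a language decided by a Turing machine in time $\mathrm{tow}_{e(n)}(1)$, with $e$ elementary. The standard reduction [21] maps an input of length $n$ to an instance that has a solution iff the machine accepts. In that case some solution has length polynomial in $n$ and the running time. So $h=e(n)+n+O(1)$ ensures $t_h\ge3/q$. The whole reduction is elementary. ∎

For **Theorem 5.4**, repeat the following forever: play a round, then a prediction test. The test chooses between the predictions "$\#$" and "not $\#$". It then reads two letters of the second stream, and loses unless the second letter is as predicted.

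For every seed, each test has a correct choice. If there is no solution, an infinite path therefore exists, and $\mathbb S_{\mathsf{live}}=0$. If there is a solution, almost surely some round is impassable, because the blocks of successive rounds are i.i.d. Then $\mathbb S_{\mathsf{live}}=1$.

Under an ordinary scheduler, the source draws the second letter of a test only after delivering the first, hence after the prediction. So each test loses with conditional probability at least $1/3$. Almost surely the referee reaches *lose*, and the path is live. Thus $\mathbb P^{\min}_{\mathsf{live}}=1$ in both cases. ∎

### C.4 Proof of Theorem 5.6

**Lemma C.5.** *Let $\emptyset\ne J\subseteq[d]$. Let $V$ depend only on the streams in $J$, with $\Pr(V)>0$, and let $R_x\in\mathcal F_x$ for each $x$. For almost every $\omega$ the following holds. If $\omega\in R_x$ for positions $x$ with $\min_{c\in J}x_c$ arbitrarily large, then some $x$ has $\omega\in R_x$ and $\sigma^x\omega\in V$.*

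*Proof.* Fix the streams outside $J$, and take the union of the events $R_x$ whose positions agree on $J$. This reduces the claim to $J=[d]$.

Let $G$ be the event in the conclusion. On $R_x$ we have $E_x1_G\ge\Pr(V)$. For $x\ge\bar n=(n,\dots,n)$,

$$|E_x1_G-E_{\bar n}1_G|\le(1_G-E_{\bar n}1_G)^*.$$

By Lemma C.1 and martingale convergence, $\sup_{x\ge\bar n}|E_x1_G-1_G|$ tends to 0 in $L^2$. It is nonincreasing in $n$, so it tends to 0 almost surely. Hence $1_G\ge\Pr(V)>0$ at almost every seed satisfying the hypothesis. ∎

Consider an infinite path, and let $C$ be the set of edges it takes infinitely often. An enabled internal step stays enabled until its participant moves. So the path is fair iff $C$ satisfies the first condition of Definition 5.5. On a fair path, a participant that stops communicating without ending eventually waits at a branching or a committed output. So a fair path is not live iff $C$ satisfies the second condition.

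Let $A_C$ be the event that some path from $\Delta$ follows $\omega$ and ends with infinitely many tours of $C$. The non-live seeds are exactly $\{\tau<\infty\}\cup\bigcup_CA_C$, with $C$ ranging over all traps.

If $C$ is not viable, then $A_C\subseteq\bigcup_x\{\sigma^x\omega\in V_C\}$ is null.

Let $C$ be viable. Clearly $A_C\subseteq\bigcap_mA_{C,m}$, and we prove the reverse inclusion up to a null set. Let $J$ be the set of streams read in $C$. If $J$ is empty, the inclusion is immediate. Otherwise $m$ tours read at least $m$ letters from each stream in $J$. We apply Lemma C.5 twice, with $V=V_C$.

1. Let $R_x$ say that some path from $\Delta$ to $s_C$ follows $\omega$ and ends at position $x$. Then almost every seed in $\bigcap_mA_{C,m}$ has such a path with $\sigma^x\omega\in V_C$.
2. Let $R_x$ say that some tour follows $\omega$ and ends at position $x$. A concatenation of tours is a tour. So almost every seed in $V_C$ has a tour with $\sigma^x\omega\in V_C$.

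Shifts preserve the measure, so almost surely statement 2 holds for all shifts of $\omega$ at once. Applying statement 1 once and statement 2 repeatedly gives a path that witnesses $A_C$.

There are finitely many traps, and $A_{C,m}$ decreases with $m$. The non-live seeds therefore agree, up to a null set, with

$$\bigcap_m\Big(\{\tau<\infty\}\cup\bigcup_{C\text{ viable}}A_{C,m}\Big).$$

Continuity of the measure gives the formula. ∎
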